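# Median Coils Make Coil Batching NP-Hard to Approximate Within 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well the coil batching problem of Tang, Meng, Chen, and Liu (2016) can be solved in polynomial time. Steel coils are loaded into annealing furnaces, one coil in each furnace is named the median, and reward less mismatching cost is maximized. We assume that costs are nonnegative and that no coil loses money when annealed alone in a furnace that admits it. If the furnaces are identical, or if the median need not be in its batch, a randomized algorithm achieves the ratio $1-1/e-\varepsilon$, and $1-1/e+\varepsilon$ is NP-hard. Our main result is that the general problem, with arbitrary compatibility sets and no bound on batch size, is strictly harder: the ratio $0.599$ is NP-hard. The ratio $0.614$ is NP-hard even with a (large) constant number of furnace types. We also give a local search algorithm with ratio $1/5-\varepsilon$ for the original formulation, in which every furnace must be loaded. Under our assumptions, this disproves the earlier statement that no constant ratio is possible.

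*Keywords:* steel production; batch annealing; hardness of approximation; label cover; local search

## 1. Introduction

Batch annealing is a slow and energy-intensive step in making cold rolled steel. Several coils are stacked in a furnace and heated along one temperature curve. The plant takes this curve from one coil of the batch, called the *median*. A coil is worth less if it differs from the median or is poorly suited to the furnace.

Tang et al. (2016) model the resulting decisions as an optimization problem. They give a dynamic program for a special case, a branch-and-price-and-cut algorithm, and a tabu search heuristic, and they report substantial benefits at Baosteel. The heuristic has no worst-case guarantee. We ask how good a guarantee any polynomial-time method could have.

The natural guess is $1-1/e\approx0.632$. The problem combines assigning items to knapsacks with choosing $p$ medians, and each of these maximization problems can be approximated within that ratio. We show that the guess is wrong, and that the cause is the rule that a median occupies a place in its own batch. A coil that would earn its reward in one furnace may be needed to set the curve of another.

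Table 1 lists the results. They assume nonnegative costs and that no admissible coil loses money on its own (Assumption 1 in §3). The hardness results use arbitrary compatibility sets and large batches.

**Table 1. Approximation ratios under Assumption 1**

| Setting | Polynomial time | NP-hard |
|---|---|---|
| Identical furnaces | $1-1/e-\varepsilon$ (randomized) | $1-1/e+\varepsilon$ |
| Median need not be in its batch; furnaces may idle | $1-1/e-\varepsilon$ (randomized) | $1-1/e+\varepsilon$ |
| General problem; furnaces may idle | $1/3-\varepsilon$ | **0.599** |
| General problem; every furnace is loaded | $1/5-\varepsilon$ | **0.599** |

The main contribution is the bound $0.599$. The ratio $1/5-\varepsilon$ is also new. The other entries adapt known methods and serve as benchmarks. We do not determine the exact threshold of the general problem.

Section 2 discusses earlier work, and §3 defines the problem. Section 4 treats the two special cases. Section 5 gives the lower bound, and §6 gives the local search algorithm. Section 7 concludes. All proofs are in the appendix.

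## 2. Related Literature and Known Complexity Results

Tang et al. (2016) show that their problem is strongly NP-hard. They also infer, from a result on the $p$-median problem, that no polynomial-time algorithm has a constant worst-case ratio. That result concerns minimizing distance, and ratios for a cost do not carry over to reward less cost. We find that their conclusion is true if coils may lose money (Proposition 1) and false otherwise (Theorem 3).

The multiple knapsack problem has an approximation scheme (Chekuri and Khanna 2005). When profits depend on the knapsack, Fleischer et al. (2011) obtain $1-1/e-\varepsilon$ by rounding a set-packing relaxation. Cornuéjols et al. (1977) obtain $1-1/e$ for the maximization form of the $p$-median problem. That problem contains maximum coverage, for which Feige (1998) proves $1-1/e$ optimal. To our knowledge, $1-1/e$ is the strongest hardness bound for coil batching under Assumption 1 that follows from earlier work.

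Our reduction uses Feige's covering gadget. Like Guha and Khuller (1999), we use the way its coverage varies with the number of sets chosen. Rewards that require one element to be chosen and another to be left out appear in the oracle lower bounds of Oveis Gharan and Vondrák (2011). The new ingredient here is the coupling of two layers of covering gadgets through coils that can play either role.

The same conflict of roles occurs in carpool matching, where each person either drives or rides. Kutiel and Rawitz (2017) obtain the ratio $1/2$ for that problem, which has no counterpart of the furnaces. When furnaces may idle, the value of a set of coils to a furnace lies in the class MPH-2 of Feige et al. (2015). They obtain the ratio $1/3$ for this class, given exact demand oracles. The ratio $1/3$ in Table 1 is therefore essentially theirs.

Their result does not apply when every furnace must be loaded, and such a requirement can matter greatly. Monotone submodular maximization over bipartite matchings admits the ratio $1/2-\varepsilon$ (Lee et al. 2010). Over perfect matchings it admits no constant ratio, assuming the projection games conjecture and that NP has no subexponential Las Vegas algorithms (Chekuri et al. 2026). Coil batching avoids this outcome because any coil of a batch can keep the furnace loaded by itself. Our algorithm uses alternating paths, as Lee et al. do, and handles the height limit in the manner of budgeted matching (Berger et al. 2011).

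## 3. Problem Description and Formulations

### 3.1. Data and Assumptions

There is a set $N$ of coils and a set $P$ of $p$ furnaces, each of height $H$. Furnace $j$ *admits* the coils in $O_j$. Coil $k$ is *compatible* with the coils in $R_k$, and compatibility is reflexive and symmetric. Coil $i$ has height $h_i$ and reward $F_i$, and every admitted coil has $h_i\le H$. In furnace $j$ with median $k$, coil $i$ is worth
$$w_{ijk}=F_i-C_{1ij}-C_{2ik},$$
where $C_1$ and $C_2$ are the coil–furnace and coil–coil mismatching costs and $C_{2kk}=0$. Two furnaces have the same *type* if they admit the same coils at the same costs.

**Assumption 1.** All costs are nonnegative, and $F_i\ge C_{1ij}$ whenever $i\in O_j$.

### 3.2. Formulations

A *scenario* $S$ for furnace $j$ is a set of coils with a median $k\in S$, such that $S\subseteq O_j\cap R_k$ and $\sum_{i\in S}h_i\le H$. Its value is $\mathrm{val}(S)=\sum_{i\in S}w_{ijk}$. Under Assumption 1 a median has nonnegative worth, so we consider only scenarios in which every coil has nonnegative worth.

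A *plan* assigns pairwise disjoint scenarios to furnaces, and its value $Z$ is the sum of their values. Tang et al. use two formulations. In **BDP**, each furnace receives exactly one scenario. In **SP-BDP**, each furnace receives at most one. With $\mathcal S_j$ the set of scenarios for furnace $j$, the linear relaxation of SP-BDP is
$$Z_{\rm LP}=\max\Big\{\sum_S \mathrm{val}(S)\lambda_S:\ \sum_{S\in\mathcal S_j}\lambda_S\le1\ (j\in P),\ \ \sum_{S\ni i}\lambda_S\le1\ (i\in N),\ \ \lambda\ge0\Big\}.\tag{1}$$

Hardness results for SP-BDP also hold for BDP. To see this, add $p$ filler coils that have zero reward and cost, are admitted everywhere, and are compatible only with themselves. The BDP optimum of the new instance equals the SP-BDP optimum of the old one, and the number of types is unchanged.

Assumption 1 is needed for any constant ratio.

**Proposition 1.** *If $F_i<C_{1ij}$ is allowed, then neither formulation has a polynomial-time algorithm with a positive constant ratio unless P = NP, even with identical furnaces.*

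*Proof.* See the appendix.

Assumption 1 is in force from now on.

## 4. Two Special Cases

The first special case has a single furnace type. The second, which we call the *detached* variant of SP-BDP, drops the requirement $k\in S$. A furnace may then copy the curve of any coil that it admits, wherever that coil is loaded.

**Theorem 1.** *Under Assumption 1, consider either formulation with identical furnaces, or the detached variant with arbitrary furnaces. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves the expected ratio $1-1/e-\varepsilon$, and achieving $1-1/e+\varepsilon$ is NP-hard.*

*Proof.* See the appendix.

In both cases a coil gives up nothing by serving as a median. A harder instance must make this service costly.

## 5. Lower Bound for the General Problem

Our instances contain many pairs of groups of coils. The two groups of a pair share enough furnaces for only half of their coils to be medians. A coil that is not a median earns a reward if another furnace offers it a place.

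The pairs are organized into classes. In a yes instance, all pairs of a class receive an offer on the same side. The other side supplies the medians, and nothing is lost. In a no instance, the offers within a class are nearly independent. A plan that ignores them loses their rewards. A plan that follows them spreads its medians unevenly, which is costly because medians have diminishing returns.

### 5.1. The Covering Gadget

A *label cover* instance consists of a biregular bipartite graph with sides $V$ and $U$, alphabets $\Sigma$ and $\Lambda$, and a map $\pi_{vu}:\Sigma\to\Lambda$ for each edge $vu$. Labels $a_v\in\Sigma$ and $\rho_u\in\Lambda$ satisfy the edge if $\pi_{vu}(a_v)=\rho_u$.

We use the following result (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form). For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish two cases:

- **Yes case:** some labeling satisfies all edges.
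- **No case:** every labeling satisfies at most a fraction $\delta$ of the edges.

Fix a large integer $\ell$ and take $\delta=\ell^{-3}$. Identify $\Sigma$ with the integers modulo $L=|\Sigma|$.

Let $T$ be the set of *tuples* $\tau=(u;v_1,\dots,v_\ell)$, where $v_1,\dots,v_\ell$ are neighbors of $u$ and repetitions are allowed. In a uniform tuple, each $v_t$ is uniform on $V$. Let $Y$ be the set of maps from $\Lambda$ to $[\ell]=\{1,\dots,\ell\}$, and let $K=|Y|\ge\ell$.

A *token* is a triple $(t,v,a)\in[\ell]\times V\times\Sigma$. It *hits* $(\tau,y)\in T\times Y$ if
$$v=v_t\quad\text{and}\quad y(\pi_{vu}(a))=t.$$
A *selection* $\sigma$ is a set of tokens with at most one token for each $(t,v)$. Its *density* is $|\sigma|/(\ell|V|)$. Given $\sigma$ and $\tau$, put $\rho_t=\pi_{v_tu}(a)$ whenever $(t,v_t,a)\in\sigma$. The tuple is *clean* if the labels $\rho_t$ so defined are distinct.

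**Lemma 1.** *In the no case, let $\sigma$ be a selection of density $d$. At most a fraction $1/\ell$ of the tuples are not clean. At least a fraction $e^{-d}-2/\ell$ of $T\times Y$ is hit by no token of $\sigma$.*

*Proof.* See the appendix.

### 5.2. The Instances

A *class* is a pair $c=(\tau,z)$ with $\tau\in T$ and $z:\Lambda\to\{0,1\}$. Let $\mathcal C$ be the set of classes. A *cell* is an element of $\Omega=\Sigma\times T\times Y$. We write a cell as $(b,\tau',y)$, with $\tau'=(u';v'_1,\dots,v'_\ell)$. Put $M=\ell|V|L$, and let $\alpha\in(0,1)$ be a rational number chosen later. We first define an instance $I_1$ of SP-BDP.

*Coils.*

- There is a *top* coil $(t,v)$ of reward $0$ for each $t\in[\ell]$ and $v\in V$.
- For each class $c$, each $x\in Y$, and each *side* $s\in\{0,1\}$, there is a group $G(c,x,s)$ of $M$ *middle* coils. They are indexed by $(t,v,b)\in[\ell]\times V\times\Sigma$, and each has reward $\alpha/(|\mathcal C|KM)$.
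- There is a *bottom* coil $(c,x_0,\omega_0,x_1,\omega_1)$ for each class $c$, all $x_0\ne x_1$ in $Y$, and all cells $\omega_0,\omega_1$. Its reward is $1/(|\mathcal C|K^2|\Omega|^2)$.

*Furnaces.* For each $(t,a)\in[\ell]\times\Sigma$ there are $|V|$ *upper* furnaces of kind $(t,a)$. They admit:

- the top coils with first index $t$;
- all coils of each group $G((\tau,z),x,s)$ for which $(t,v_t,a)$ hits $(\tau,x)$ and $z(\pi_{v_tu}(a))=s$.

For each $(c,x,t,a)$ there are $|V|$ *lower* furnaces of kind $(c,x,t,a)$. They admit:

- the coils of $G(c,x,0)$ and $G(c,x,1)$ with first index $t$;
- each bottom coil of class $c$ for which some side $s$ has $x_s=x$ and a cell $\omega_s=(b,\tau',y)$ such that $(t,v'_t,a+b)$ hits $(\tau',y)$.

*Compatibility.* Distinct coils are compatible only in the following cases.

- Top coil $(t,v)$ is compatible with every middle coil whose class $(\tau,z)$ has $v_t=v$.
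- Middle coil $(t,v,b)$ of $G(c,x,s)$ is compatible with every bottom coil of class $c$ that has $x_s=x$ and a cell $\omega_s=(b,\tau',y)$ with $v'_t=v$.

*Costs and heights.* The mismatching cost of a middle coil in a lower furnace equals its reward. All other costs are zero. All heights are $1$, and $H=|N|$.

Instance $I_2$ differs in one respect. A lower furnace of kind $(c,x,t,a)$ admits every coil that some kind $(c',x,t,a)$ admits in $I_1$. Thus $I_2$ has at most $\ell L(K+1)$ furnace types, a number that depends only on $\ell$.

Both instances satisfy Assumption 1 and have polynomial size for fixed $\ell$. Intersecting the admission and compatibility rules gives two properties of both instances.

**(P1)** Suppose an upper furnace of kind $(t,a)$ has median $(t,v)$. The other coils it can hold are exactly those of the groups $G((\tau,z),x,s)$ for which $(t,v,a)$ hits $(\tau,x)$ and $z(\pi_{vu}(a))=s$. We say that the token $(t,v,a)$ *makes an offer* to these groups.

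**(P2)** Suppose a lower furnace with last index $a$ has median $(t,v,b)\in G(c,x,s)$. The other coils it can hold are exactly the bottom coils of class $c$ with $x_s=x$ and $\omega_s=(b,\tau',y)$ for which $(t,v,a+b)$ hits $(\tau',y)$.

Property (P2) uses $x_0\ne x_1$, which forces the two rules to refer to the same side.

### 5.3. The Gap Between the Two Cases

**Lemma 2.** *In the yes case, both instances have a plan of value at least $1+\alpha-1/\ell$.*

*Proof.* See the appendix.

Put $q=1-e^{-1/2}$. Let $\nu$ be the distribution of two independent bits, each equal to $1$ with probability $q$. Expectations over $c$ and $x$ are uniform, and $\|\cdot\|$ denotes total variation distance. In the next lemma, $\varphi$ measures the share of a group used as medians, and $r$ records the offers.

**Lemma 3.** *In the no case, for every plan of $I_1$ or $I_2$ there are numbers $\varphi_{cxs}\in[0,1]$ and $r_{cxs}\in\{0,1\}$ with the following properties.*

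*(i) In $I_1$, $\varphi_{cx0}+\varphi_{cx1}\le1$ for all $c$ and $x$. In $I_2$, $\mathbb E_{c,x}(\varphi_{cx0}+\varphi_{cx1})\le1$.*

*(ii) If $\nu_c$ is the distribution of $(r_{cx0},r_{cx1})$ for uniform $x$, then $\mathbb E_c\|\nu_c-\nu\|\le4/\sqrt\ell$.*

*(iii) The value of the plan satisfies*
$$Z\le\alpha\,\mathbb E_{c,x}\sum_{s}r_{cxs}(1-\varphi_{cxs})+1-\mathbb E_c\Big[\big(\mathbb E_xe^{-\varphi_{cx0}}\big)\big(\mathbb E_xe^{-\varphi_{cx1}}\big)\Big]+\frac6\ell.\tag{2}$$

*Proof.* See the appendix.

The right side of (2) is concave in $\varphi$, so a single tangent plane bounds it for all plans. Constants hidden by $O(\cdot)$ below are absolute.

**Lemma 4.** *There are constants $\alpha_1,\alpha_2\in(0,1)$ such that the following hold in the no case.*

*(a) If $|\alpha-\alpha_1|\le1/\ell$, every plan of $I_1$ has $Z\le0.5987(1+\alpha)+O(\ell^{-1/2})$.*

*(b) If $|\alpha-\alpha_2|\le1/\ell$, every plan of $I_2$ has $Z\le0.6131(1+\alpha)+O(\ell^{-1/2})$.*

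*Proof.* See the appendix.

**Theorem 2.** *For both BDP and SP-BDP, with arbitrary sets $O_j$ and $R_k$ and unbounded batch size, it is NP-hard to approximate the optimal value within the ratio $0.599$. There is a constant $m_0$ such that the ratio $0.614$ is NP-hard with at most $m_0$ furnace types. Both statements hold under Assumption 1, with unit heights and zero coil–coil costs.*

*Proof.* Take $\ell$ to be a sufficiently large constant and compare Lemmas 2 and 4. For BDP, add the filler coils of §3.2. ∎

The theorem also limits bounding methods. Unless P = NP, every upper bound computable in polynomial time is more than $1.66$ times the optimum on some instance. This applies to any strengthening of (1) by cutting planes that remains solvable in polynomial time.

## 6. A Local Search Algorithm

We now show that a constant ratio is achievable. The difficulty in BDP is that taking the median of one furnace forces that furnace to find another coil, which may be the median of a third. Our neighborhood includes this whole chain of repairs.

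In the current plan, let $Z_j$ be the value of furnace $j$ and $u_i$ the worth of coil $i$, with $u_i=0$ if $i$ is not loaded. Then $Z=\sum_jZ_j=\sum_iu_i$.

A *move* loads a scenario $S$ into one furnace $j$. Every other furnace is either *kept* with its current median, *restarted* with a single coil that it admits, or, in SP-BDP only, *emptied*. The coils of $S$, the restart coils, and the medians of kept furnaces must all be distinct. The coils of $S$ and the restart coils are *taken*, and kept furnaces give up any taken coils. With $a_{j'}$ the restart coil of furnace $j'$, the *gain* of the move is
$$g=\mathrm{val}(S)+\sum_{j'\text{ restarted}}w_{a_{j'}j'a_{j'}}-Z_j-\sum_{j'\text{ restarted or emptied}}Z_{j'}-\sum_{i\text{ taken}}u_i.$$
Since all $u_i$ are nonnegative, the move gives a feasible plan of value at least $Z+g$.

**Lemma 5.** *Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. In polynomial time one can find a move whose gain is at least $g-\varepsilon\,\mathrm{val}(S)$ for every move with scenario $S$ and gain $g$.*

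*Proof.* See the appendix.

**Local Search Algorithm**

*Initial plan.* For SP-BDP, use the empty plan. For BDP, match each furnace to one coil that it admits. If no such matching exists, the instance is infeasible.

*Iteration.* Repeat $\lceil p\ln(1/\varepsilon)\rceil$ times: find the move of Lemma 5, and perform it if its gain is positive.

For SP-BDP, put $Z^*=Z_{\rm LP}$ and $\kappa=3$. For BDP, let $Z^*$ be the optimal value and put $\kappa=5$.

**Lemma 6.** *For every current plan, there are nonnegative weights on the moves, of total at most $p$, for which the weighted sum of $\mathrm{val}(S)$ is at most $Z^*$ and the weighted sum of the gains is at least $Z^*-\kappa Z$.*

*Proof.* See the appendix.

**Theorem 3.** *Under Assumption 1 and for fixed $\varepsilon$, the algorithm runs in polynomial time. On a feasible instance of BDP, it returns at least $(1-\varepsilon)^2/5$ times the optimal value. On SP-BDP, it returns at least $(1-\varepsilon)^2Z_{\rm LP}/3$.*

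*Proof.* See the appendix.

## 7. Conclusions

Under Assumption 1, coil batching admits a constant approximation ratio, but that ratio is below $3/5$ unless P = NP. With identical furnaces, or with medians detached from their batches, the threshold is $1-1/e$.

The exact threshold remains open. It lies between $1/3$ and $0.599$ for SP-BDP and between $1/5$ and $0.599$ for BDP. Our hard instances have large batches and many furnace types, so they do not conflict with the good results reported on plant data. We do not know whether the threshold falls below $1-1/e$ with bounded batches or with only a few furnace types.

## Appendix. Proofs

### Proof of Proposition 1

Take a graph with $p$ vertices and independence number $\iota$, and use $p$ identical furnaces whose height never binds. Vertex $v$ becomes a coil with reward $1$ and coil–furnace cost $\deg v$. Each edge becomes $p$ coils of reward $1/p$, compatible with its two endpoints. All other costs are zero.

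A maximum independent set, used as the set of medians, gives the value $\iota$. Conversely, let $X$ be the set of vertex medians of any plan. Their batches are worth at most $\sum_{v\in X}(1-\deg v)$ plus the number of edges meeting $X$. This equals $|X|$ less the number of edges inside $X$, which is at most $\iota$. Every other batch is worth at most $1/p$.

The SP-BDP optimum therefore lies in $[\iota,\iota+1]$. Approximating $\iota$ within any constant is NP-hard (Arora et al. 1998). Filler coils extend the result to BDP. ∎

### Proof of Theorem 1

*Solving the relaxation.* We follow Fleischer et al. (2011). Let $\zeta_j,\eta_i\ge0$ be dual variables for (1). For each furnace $j$ and median $k$, pricing is a knapsack problem over the other coils, with profits $w_{ijk}-\eta_i$. Let $D$ be its optimum, and solve it within the factor $1-\varepsilon$.

If no violated constraint is found, then $(1-\varepsilon)D+w_{kjk}\le\zeta_j+\eta_k$ for every $j$ and $k$. Since $w_{kjk}\ge0$, the vector $(\zeta,\eta)/(1-\varepsilon)$ is dual feasible. The ellipsoid method with this approximate separation gives a feasible $\lambda$ with polynomial support and value at least $(1-2\varepsilon)Z_{\rm LP}$. The detached variant is the same, with $k$ treated as an ordinary knapsack item.

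*Rounding for identical furnaces.* Let $m_k$ be the total weight of the scenarios with median $k$. Then $m_k\le1$ and $\sum_km_k\le p$. Dependent rounding (Gandhi et al. 2006) gives a random set $X$ of at most $p$ coils such that $\Pr(k\in X)=m_k$ and
$$\Pr(X\cap A=\emptyset)\le\prod_{k\in A}(1-m_k)\quad\text{for every set }A.\tag{3}$$
Each $k\in X$ independently draws a scenario with median $k$, choosing $S$ with probability $\lambda_S/m_k$. Coils of $X$ stay only in their own batches. Every other coil stays in a drawn scenario in which it is worth most.

The furnaces are identical, so a coil is worth at least as much as a median as in any other role. Hence every coil earns at least its largest worth in a drawn scenario.

Fix a coil $i$ and a level $\xi>0$. Let $y_k$ be the weight of the scenarios with median $k$ that contain $i$ at worth at least $\xi$, and let $y=\sum_ky_k\le1$. The probability that none of them is drawn is
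$$\mathbb E\prod_{k:\,m_k>0}\Big(1-\frac{y_k}{m_k}+\frac{y_k}{m_k}\mathbf 1[k\notin X]\Big)\le\prod_k(1-y_k)\le e^{-y}.$$
The first inequality follows by expanding the product and applying (3). Now $1-e^{-y}\ge(1-1/e)y$. Integrating over $\xi$ and summing over $i$ gives the ratio.

A feasible BDP instance has at least $p$ admitted coils. An idle furnace can therefore receive an unloaded coil or a nonmedian coil, without loss.

*Rounding for the detached variant.* Each furnace independently draws a scenario according to $\lambda$, and each coil stays where it is worth most. The same calculation applies with the product taken over furnaces.

*Hardness.* It is NP-hard to distinguish set systems in which $p$ sets cover all elements from those in which any $p$ sets cover at most a fraction $1-1/e+\varepsilon$ (Feige 1998). Make each set a coil of reward $0$. Make each element $n_0=\lceil p/\varepsilon\rceil$ coils of reward $1/n_0$, compatible with the sets that contain it. Use $p$ identical furnaces, no costs, and a height that never binds.

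Batches whose median is an element coil are worth at most $\varepsilon$ in total. So in both settings the optimum is within $\varepsilon$ of the maximum coverage. Rescaling $\varepsilon$ finishes the proof. ∎

### Proof of Lemma 1

Extend $\sigma$ arbitrarily to density $1$, and fix $t\ne t'$. Label each $v\in V$ by its token of index $t$. Label each $u\in U$ by choosing a random neighbor and projecting the label of that neighbor's token of index $t'$. The expected fraction of satisfied edges equals $\Pr_\tau(\rho_t=\rho_{t'})$, so this probability is at most $\delta$. At most a fraction $\ell^2\delta=1/\ell$ of the tuples are therefore not clean, for the extension and hence for $\sigma$.

Let $n_\tau$ be the number of labels $\rho_t$ that $\sigma$ itself defines on $\tau$. Then $\mathbb E\,n_\tau=\ell d$. If $\tau$ is clean and $y$ is uniform, the events $y(\rho_t)=t$ are independent, each with probability $1/\ell$. By Jensen's inequality, the fraction not hit is at least $(1-1/\ell)^{\ell d}-1/\ell$. Finally, $(1-1/\ell)^{\ell-1}\ge1/e$ gives
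$$e^{-d}-1/\ell\le(1-1/\ell)^{\ell d}\le e^{-d}\qquad(0\le d\le1),\tag{4}$$
and the lemma follows. ∎

### Proof of Lemma 2

Let the labels $a_v$ and $\rho_u$ satisfy every edge. Make each top coil $(t,v)$ the median of an upper furnace of kind $(t,a_v)$.

For a class $c=(\tau,z)$, put $s_c=z(\rho_u)$. Given $x$, let $t=x(\rho_u)$. The token $(t,v_t,a_{v_t})$ makes an offer to $G(c,x,s_c)$. By (P1), all the groups $G(c,x,s_c)$ can be loaded into upper furnaces. They earn $\alpha$ in total.

Now let $s=1-s_c$. Make coil $(t,v,b)$ of $G(c,x,s)$ the median of a lower furnace of kind $(c,x,t,a_v-b)$. Each kind receives exactly one median for each $v$, so there are enough furnaces.

Consider a bottom coil of class $c$ with $\omega_s=(b,\tau',y)$, and let $t=y(\rho_{u'})$. The token $(t,v'_t,a_{v'_t})$ hits $(\tau',y)$. By (P2), the coil can join the batch of median $(t,v'_t,b)\in G(c,x_s,s)$. Thus all bottom coils are loaded, and they earn $1-1/K\ge1-1/\ell$. ∎

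### Proof of Lemma 3

We first remove batches with unintended medians. An upper furnace with a middle median can hold only top coils besides that median, so it earns one middle reward. A lower furnace with a bottom median can hold only middle coils besides that median, and they are worth zero there.

There are $M$ upper and $|\mathcal C|KM$ lower furnaces. Also $|\Omega|\ge M$, because $|T|\ge|V|$ and $K\ge\ell$. These batches are therefore worth at most
$$\frac{\alpha}{|\mathcal C|K}+\frac{M}{K|\Omega|^2}\le\frac2\ell.$$
Delete them. Every remaining batch is described by (P1) or (P2).

*(i)* Let $\varphi_{cxs}$ be the fraction of $G(c,x,s)$ that serves as medians. In $I_1$, exactly $M$ lower furnaces admit coils of $G(c,x,0)\cup G(c,x,1)$. In $I_2$, there are $|\mathcal C|KM$ lower furnaces in all. This proves (i).

*(ii)* Each top median $(t,v)$ in a furnace of kind $(t,a)$ gives a token $(t,v,a)$. These tokens form a selection, since a coil is loaded at most once. Extend it to a selection $\sigma$ of density $1$. Put $r_{cxs}=1$ if some token of $\sigma$ makes an offer to $G(c,x,s)$, and $r_{cxs}=0$ otherwise.

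Let $c=(\tau,z)$ with $\tau$ clean, and let $n_s$ be the number of indices $t$ with $z(\rho_t)=s$. We have $r_{cxs}=1$ exactly when $x(\rho_t)=t$ for one of these indices. The labels $\rho_t$ are distinct, so for uniform $x$ the two bits are independent, with means $1-(1-1/\ell)^{n_s}$. By (4), each mean differs from $q$ by at most $1/\ell+|n_s/\ell-1/2|$.

For uniform $z$, the number $n_s$ is binomial with parameters $\ell$ and $1/2$. Hence $\mathbb E|n_s/\ell-1/2|\le1/(2\sqrt\ell)$. Allowing for the tuples that are not clean,
$$\mathbb E_c\|\nu_c-\nu\|\le\frac1\ell+2\Big(\frac1\ell+\frac1{2\sqrt\ell}\Big)\le\frac4{\sqrt\ell}.$$

*(iii)* A middle coil earns its reward only if its group has an offer and the coil is not a median. This gives the first term of (2).

Fix $c,x,s$, and $b$. Each median $(t,v,b)\in G(c,x,s)$, in a furnace with last index $a$, gives a token $(t,v,a+b)$. These tokens form a selection $\sigma_b$, and the average density of $\sigma_b$ over $b$ is $\varphi_{cxs}$.

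Call a cell $(b,\tau',y)$ *missed* by the group if $\sigma_b$ does not hit $(\tau',y)$. Let $\psi_{cxs}$ be the fraction of missed cells. Lemma 1 and Jensen's inequality give $\psi_{cxs}\ge e^{-\varphi_{cxs}}-2/\ell$.

By (P2), a bottom coil is not loaded if $G(c,x_0,0)$ misses $\omega_0$ and $G(c,x_1,1)$ misses $\omega_1$. Adding nonnegative terms for the absent pairs $x_0=x_1$, the bottom coils earn at most
$$\mathbb E_c\mathbb E_{x_0,x_1}\big(1-\psi_{cx_00}\,\psi_{cx_11}\big)\le1-\mathbb E_c\Big[\big(\mathbb E_xe^{-\varphi_{cx0}}\big)\big(\mathbb E_xe^{-\varphi_{cx1}}\big)\Big]+\frac4\ell.$$
Restoring the deleted batches gives (2). ∎

### Proof of Lemma 4

Let $f_0,f_1:\{0,1\}^2\to[0,1]$ be functions with $f_1(r_0,r_1)=f_0(r_1,r_0)$, to be chosen below. Put $f_{cxs}=f_s(r_{cx0},r_{cx1})$, and define
$$B=\mathbb E_\nu e^{-f_0}=\mathbb E_\nu e^{-f_1},\qquad D=\mathbb E_\nu\sum_sr_s(1-f_s),\qquad B_{cs}=\mathbb E_xe^{-f_{cxs}}.$$
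Convexity of the exponential gives
$$e^{-\varphi-\varphi'}\ge e^{-f-f'}\big(1-(\varphi-f)-(\varphi'-f')\big).$$
Apply this to side $0$ of $x_0$ and side $1$ of $x_1$, and average over independent $x_0$ and $x_1$:
$$\big(\mathbb E_xe^{-\varphi_{cx0}}\big)\big(\mathbb E_xe^{-\varphi_{cx1}}\big)\ge B_{c0}B_{c1}-\sum_sB_{c,1-s}\,\mathbb E_x\big[e^{-f_{cxs}}(\varphi_{cxs}-f_{cxs})\big].$$

Substitute this in (2), and write $1-\varphi=(1-f)-(\varphi-f)$ in the first term. Every factor has absolute value at most $1$. By Lemma 3(ii), replacing $B_{cs}$ by $B$, and $\mathbb E_{c,x}\sum_sr_{cxs}(1-f_{cxs})$ by $D$, causes an error of $O(\ell^{-1/2})$. Replacing $\alpha$ by a number $\bar\alpha$ within $1/\ell$ of it causes an error of $O(1/\ell)$. Hence
$$Z\le\bar\alpha D+1-B^2+\mathbb E_{c,x}\sum_s\gamma_{cxs}(\varphi_{cxs}-f_{cxs})+O(\ell^{-1/2}),\tag{5}$$
where $\gamma_{cxs}=Be^{-f_{cxs}}-\bar\alpha r_{cxs}$. Write $\beta=q(1-q)=0.238651\ldots$.

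*(a)* Take $\theta=3/7$ and $f_s=\tfrac12+\theta(r_{1-s}-r_s)$. Then
$$B=e^{-1/2}\big(1+2\beta(\cosh\theta-1)\big)=0.63352\ldots,\qquad D=q+2\beta\theta=0.59802\ldots,$$
and $1-B^2=0.59864\ldots$. Set $\bar\alpha=\alpha_1=2Be^{-1/2}\sinh\theta\approx0.34$.

For each pattern of offers, the two coefficients $\gamma_{cx0}$ and $\gamma_{cx1}$ are equal. Their common value is

- $Be^{-1/2}$ if neither side has an offer;
- $Be^{-1/2-\theta}$ if exactly one side has an offer;
- $Be^{-1/2}(1-2\sinh\theta)$ if both sides have offers.

All three are positive, because $\sinh(3/7)<0.45$. Also $f_0+f_1=1$. By Lemma 3(i), the expectation in (5) is therefore at most $0$. Both $D$ and $1-B^2$ are below $0.5987$, which proves (a).

*(b)* Take $f_s=\tfrac12+0.46(q-r_s)$. Denote its values at $r_s=1$ and $r_s=0$ by $f^-=0.22099\ldots$ and $f^+=0.68099\ldots$. Then
$$B=qe^{-f^-}+(1-q)e^{-f^+}=0.62242\ldots,\qquad D=q+0.92\beta=0.61302\ldots,$$
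and $1-B^2=0.61258\ldots$. Set $\bar\alpha=\alpha_2=B(e^{-f^-}-e^{-f^+})\approx0.18$.

Every coefficient $\gamma_{cxs}$ now equals $Be^{-f^+}>0$, and $\mathbb E_\nu(f_0+f_1)=1$. By parts (i) and (ii) of Lemma 3, the expectation in (5) is at most $O(\ell^{-1/2})$. Both $D$ and $1-B^2$ are below $0.6131$, which proves (b). ∎

### Proof of Lemma 5

Enumerate the furnace $j$, the median $k$, and the set $Q$ of the $1/\varepsilon$ most valuable nonmedian coils of $S$. If $S$ has fewer, $Q$ consists of all of them. When $|Q|=1/\varepsilon$, call a coil $i\in O_j\cap R_k$ outside $Q\cup\{k\}$ *optional* if $0\le w_{ijk}\le\min_{i'\in Q}w_{i'jk}$. Otherwise no coil is optional. For the correct guess, each optional coil has $w_{ijk}\le\varepsilon\,\mathrm{val}(S)$.

Build a bipartite multigraph. One side has the furnaces other than $j$ and one *slot* for each optional coil. The other side has the coils outside $Q\cup\{k\}$ and, for SP-BDP, one dummy for each furnace. Among these vertices, join

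- furnace $j'$ to its current median, with weight $0$;
- furnace $j'$ to each $a\in O_{j'}$, with weight $w_{aj'a}-u_a-Z_{j'}$;
- furnace $j'$ to its dummy, with weight $-Z_{j'}$;
- the slot of coil $i$ to $i$, with weight $w_{ijk}-u_i$.

Moves consistent with the guess correspond to matchings that cover all these furnaces and whose slot edges fit in the height left by $Q\cup\{k\}$. The gain is the weight of the matching plus a constant.

The matchings covering the furnaces span a face of the bipartite matching polytope. Maximize the weight over this face subject to the one height inequality. An optimal vertex is a convex combination of two matchings that are equal or adjacent in the polytope. Adjacent matchings differ by a single alternating path or cycle (Chvátal 1975).

A slot has degree one, so it can occur only at an end of such a path. A path between two slots has even length, so its end edges belong to different matchings. Each of the two matchings thus uses at most one slot that the other does not.

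At least one of the two meets the height limit. Take the heavier matching, and delete its extra slot edge if it violates the limit. The result is a move, and its weight is below the linear optimum by at most $\varepsilon\,\mathrm{val}(S)$. Return the best move over all guesses. ∎

### Proof of Lemma 6

*SP-BDP.* Let $\lambda$ be optimal in (1). Give weight $\lambda_S$ to the move that loads $S$, empties every other furnace whose median is in $S$, and keeps the remaining loaded furnaces. Each $Z_j$ is subtracted with weight at most $1$ through scenarios of furnace $j$, and with weight at most $1$ through its median. Each $u_i$ is subtracted with weight at most $1$. The weighted gain is at least $Z_{\rm LP}-3Z$.

*BDP.* Let $S_j$ be the scenario of furnace $j$ in an optimal plan, and let $\mu(j)$ be its current median. If $\mu(j')\in S_j$, call $j$ the *parent* of $j'$. A furnace has at most one parent, possibly itself.

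Call $j$ a *leader* if $|S_j|\ge2$ or $j$ has no parent. On each cycle of the parent relation that has no such furnace, make one furnace a leader as well.

Choose $a_j\in S_j$ uniformly and independently for every $j$. The move of leader $j$ loads $S_j$ into $j$. Whenever the median of another furnace $j'$ is taken, that furnace is restarted with $a_{j'}$. This continues until no kept furnace has lost its median. The sets $S_j$ are disjoint, so the result is a valid move. Weight the moves of each leader by their probabilities. The total weight is at most $p$, and the weighted sum of scenario values is at most $Z^*$.

Fix a furnace $j_0$. List its successive ancestors $j_1,j_2,\dots$, stopping when there is no parent or just before a furnace, including $j_0$, would repeat. Only leaders on this list can restart $j_0$. Leader $j_d$ does so exactly when $a_{j_t}=\mu(j_{t-1})$ for all $1\le t<d$. This event is independent of $a_{j_0}$ and has probability
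$$\prod_{t=1}^{d-1}\frac1{|S_{j_t}|}.\tag{6}$$

A leader with a one-coil scenario either has no parent or is the only leader on its cycle. It is therefore the last leader on any list that contains it, and it is never restarted. Every earlier leader on the list contributes a factor of at most $1/2$ to (6). So the expected number of moves that restart $j_0$ is at most $1+\frac12+\frac14+\dots=2$. We now account for the terms of the gains.

*Furnace values.* The value $Z_{j_0}$ is subtracted at most once in the move of $j_0$, and at most twice in expectation through restarts. These terms total at most $3Z$.

*Coil worths.* Only coils of the optimal plan are taken. If $|S_{j_0}|\ge2$, each coil of $S_{j_0}$ is taken once in the move of $j_0$, and at most $2/|S_{j_0}|\le1$ times in expectation through restarts. If $|S_{j_0}|=1$, its coil is taken once when $j_0$ is a leader, and at most twice in expectation otherwise. These terms total at most $2Z$.

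*Earnings.* A leader earns the value of its optimal scenario in its own move. If $j_0$ is not a leader, then $|S_{j_0}|=1$ and its list contains a leader. By (6), the first leader on the list restarts $j_0$ with probability $1$, and this earns $\mathrm{val}(S_{j_0})$. All other restarts earn nonnegative amounts by Assumption 1. The earnings total at least $Z^*$.

The weighted gain is therefore at least $Z^*-5Z$. ∎

### Proof of Theorem 3

Let $\Delta=(1-\varepsilon)Z^*/\kappa-Z$. If $\Delta>0$, Lemmas 5 and 6 show that the move found has gain at least
$$\frac{(1-\varepsilon)Z^*-\kappa Z}{p}\ge\frac{\Delta}{p}.$$
The value $Z$ never decreases, so each iteration multiplies $\max\{\Delta,0\}$ by at most $1-1/p$. Initially $Z\ge0$. After $\lceil p\ln(1/\varepsilon)\rceil$ iterations we have $\Delta\le\varepsilon(1-\varepsilon)Z^*/\kappa$, that is, $Z\ge(1-\varepsilon)^2Z^*/\kappa$. ∎
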